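# The attainable accuracy at singular solutions of nonsmooth subanalytic equations with perturbed function values

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurately an equation $F(x)=0$ can be solved when every value of $F$ carries an arbitrary error of size at most $\delta$. At a zero of multiplicity $\mu$ the classical answer is $\delta^{1/\mu}$, so a fixed fraction of the digits is lost. We show that, as $\delta\to0$, this loss can be avoided for every solvable system given by a continuous subanalytic function on a box. A single deterministic algorithm, which is given $\delta$ and processes the perturbed values in exact real arithmetic, returns a point within $\delta\log^C(1/\delta)$ of a solution after at most $\log^C(1/\delta)$ evaluations and operations. The exponent $C$ depends on $F$. Differentiability, BD-regularity and isolatedness of the solution are not required. We prove that no single exponent serves all analytic equations, and that finite smoothness cannot replace subanalyticity. For monotone Lipschitz subanalytic equations, an accuracy of the same form is reached by combining outputs of the perturbed inexact generalized Newton method, with problem-dependent parameters. The main result also applies to subanalytic constrained optimization and to Gaussian errors.

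**Keywords** Nonsmooth equations · Perturbation · Attainable accuracy · Singular solution · Subanalytic function · Inexact generalized Newton method

**Mathematics Subject Classifications (2020)** 65H10 · 49M15 · 65B05 · 32B20

## 1 Introduction

Our subject is the system

$$F(x)=0, \tag{1}$$

where $F:Q\to R^m$ is continuous on a compact box $Q\subset R^n$ and has at least one zero there.

When $m=n$ and $F$ is Lipschitz continuous, the standard tool for (1) is the generalized Newton method of Qi [24]. Martínez and Qi [21] allowed inexact solution of its linear systems, as Dembo, Eisenstat and Steihaug [10] had done for smooth equations. Building on the work of Cătinaș [6], Śmietański [25] allowed errors in all the data of a step:

$$(V_k+\tilde V_k)s^{(k)}=-F(x^{(k)})+\tilde F(x^{(k)})+\tilde r_k,\qquad x^{(k+1)}=x^{(k)}+s^{(k)}, \tag{2}$$

where $V_k$ belongs to the B-differential of $F$ at $x^{(k)}$. He asked how large the perturbations may be. His convergence conditions require a BD-regular solution and errors $\tilde F(x^{(k)})$ that vanish as the solution is approached.

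Errors caused by rounding, discretization or measurement do not vanish. Usually we know only that

$$\|\tilde F(x)\|\le\delta . \tag{3}$$

The question is then how close to a solution one can get. At a regular solution of a smooth equation, Newton-like methods reach the accuracy $O(\delta)$; see Ypma [28] and Tisseur [27]. At a zero of multiplicity $\mu$, the value of $F$ cannot be distinguished from zero on an interval of length about $\delta^{1/\mu}$. This is the classical barrier of attainable accuracy: $p$ correct digits in $F$ give $p/\mu$ correct digits in the solution (see [29] and the discussion in [8]). For systems, $\mu$ is replaced by a Łojasiewicz exponent, which can be exponentially large in the problem size already for linear matrix inequalities [26].

The barrier has been overcome for several classes of smooth problems. Kahan [14] observed that multiple roots of polynomials are well conditioned under perturbations that preserve their multiplicities, and Zeng [30] turned this into an algorithm. For isolated zeros of finite multiplicity, deflation [18] produces a regular system. Dayton, Li and Zeng [8] used deflation to compute such zeros accurately from perturbed systems, and Zeng [31] treated nonisolated zeros that are semiregular or become so after deflation. These methods differentiate the system, and they need perturbations that are small together with their derivatives.

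Closest to our approach is the power series endgame of Morgan, Sommese and Wampler [22]. It samples the path of an analytic homotopy away from the singular endpoint and extrapolates its Puiseux series. See [15] for a recent endgame and [1] for Puiseux series of central paths. For nonsmooth problems, recent papers [7, 11, 16] obtain fast convergence without BD-regularity from error bounds or polyhedral structure. They concern speed rather than persistent errors of the form (3).

We show that the barrier can be overcome for *every* solvable system with a continuous subanalytic $F$. Write $\delta=2^{-p}$. We construct one algorithm that sees only $p$ and perturbed values of $F$. For every such $F$ there are a solution $x^*$ and a constant $C$ such that the algorithm uses at most $p^C$ evaluations and exact real operations, and its output $\hat x$ satisfies

$$\|\hat x-x^*\|\le p^C\,2^{-p} \tag{4}$$

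for all perturbations obeying (3) (Theorem 9). Thus $p$ correct digits in $F$ give $p-O(\log p)$ correct digits in the solution. The function may be non-Lipschitz, the solutions may be nonisolated, and the perturbed system may have no solution. The form of (4) is optimal. For analytic scalar equations with a zero of multiplicity $\mu$, the factor $p^{\mu-1}$ is unavoidable, and with only finitely many derivatives a fixed fraction of the digits is lost (Theorem 10).

The dependence of $C$ on $F$ is essential. The equations $x^3=0$ and $x^3-\delta=0$ can produce the same data, although their solutions are $\delta^{1/3}$ apart. So (4) describes a fixed equation evaluated with increasing precision.

The main difficulty is that no homotopy path is available in this generality, and $F$ may be nonsmooth on an unknown set containing the solutions. We minimize a norm of $F$ one variable at a time. The minimum in one variable is the limit, as $t\to0$, of the height of a horizontal chord of length $t$. This height can be computed stably from values taken away from the singular set. The limit is then found by extrapolation, with nodes that approach the singular set only at a polynomial rate in $p$. The class of functions computable in this way is closed under both steps, so the variables can be eliminated in turn.

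Section 2 collects the facts on subanalytic functions and extrapolation that we need. Section 3 proves (4), and Section 4 gives the lower bounds. Section 5 describes a simpler construction for monotone equations, based on the iteration (2). Section 6 treats constrained optimization and random errors.

## 2 Preliminaries

The symbol $\|\cdot\|$ stands for the Euclidean norm and the corresponding matrix norm. For a locally Lipschitz $F$, the B-differential $\partial_BF(x)$ consists of all limits of Jacobians $F'(x_i)$ with $x_i\to x$. BD-regularity at $x$ means that all these limits are nonsingular.

A function is subanalytic if its graph is a subanalytic set [3]. On a box, this includes all continuous functions built from real analytic functions, absolute values, maxima, minima, roots, eigenvalues of symmetric matrices and projections onto closed convex semialgebraic sets. We write *definable* for "globally subanalytic". Semialgebraic sets and bounded subanalytic sets are definable. We use the following standard facts [12].

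- **(D1)** Sets and functions described from definable ones by first-order formulas are definable. This covers closures, minima, suprema and limits.
- **(D2)** A definable subset of $R$ is a finite union of points and intervals. A definable function of one variable is, on each piece of a finite partition into points and intervals, continuous and either constant or strictly monotone. As $t\downarrow0$, it either vanishes identically or is asymptotic to $ct^r$ with $c\ne0$ and $r$ rational.
- **(D3)** A definable set with empty interior is nowhere dense. A definable function is continuous outside a nowhere dense definable set. If $B\subset R^d\times R$ is definable and nowhere dense, then the fibre $B_w=\{t:(w,t)\in B\}$ is finite for all $w$ outside a nowhere dense definable set.

Applying (D2) to the modulus of continuity shows that a continuous definable function on a compact box is Hölder continuous.

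We call $B\subset[0,1]^d$ *thin* if it is definable, closed and nowhere dense, and contains the boundary of the cube. For $R\ge2$ put

$$E(B,R)=\{w\in[0,1]^d:\operatorname{dist}(w,B)\ge1/R\}.$$

If $d=0$, the cube is a point, $B$ is empty, and $E(B,R)$ is that point.

**Lemma 1** *Let $(E_R)_{R\ge2}$ be a definable increasing family of compact sets. Let $h$ be definable, positive and continuous on their union. Then there is $M$ such that $h\ge R^{-M}$ on $E_R$ for all $R\ge2$.*

*Proof* The function $R\mapsto\min\{1,\inf_{E_R}h\}$ is positive, definable and nonincreasing. By (D2) it is at least $R^{-M}$ for some $M$ and all large $R$. Increasing $M$ covers the remaining $R\ge2$. □

**Proposition 2** (Lion and Rolin [19], Parusiński [23]) *Let $h$ be a definable function on a subset of $R^d\times R$. Its domain has a finite partition into definable pieces, on each of which*

$$h=\varphi_0\,U(\varphi_1,\dots,\varphi_l),\qquad \varphi_i(w,t)=b_i(w)\,|t-\theta(w)|^{r_i}.$$

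*Here $b_i$ and $\theta$ are definable, the $r_i$ are rational, and $t\ne\theta(w)$ on the piece. The closure $K$ of the range of $(\varphi_1,\dots,\varphi_l)$ is compact, and $U$ is real analytic and nonzero in a neighborhood of $K$.*

We need the following consequence, a Puiseux theorem with parameters.

**Lemma 3** *Let $h:(0,1)^d\times(0,1)\to R$ be bounded and definable. There are an integer $N\ge1$ and a definable function $\rho:(0,1)^d\to(0,1)$ with the following property. For every $w$, the function $z\mapsto h(w,z^N)$, $0<z\le\rho(w)$, extends holomorphically to a neighborhood of the disc $|z|\le\rho(w)$, with modulus at most $1/\rho(w)$ on that disc.*

*Proof* Let $N$ be a common denominator of all exponents in Proposition 2. For each $w$, one piece contains $\{w\}\times(0,\beta(w))$, where $\beta$ is positive and definable. On this piece put $\psi_i(z)=\varphi_i(w,z^N)$.

Suppose that $\theta(w)=0$. Then $\psi_i(z)=b_i(w)z^{Nr_i}$, and these functions are bounded as $z\downarrow0$. For $\psi_0$ this holds because $h$ is bounded and $|U|$ is bounded below on $K$. Hence each $\psi_i$ is a polynomial. If $\theta(w)\ne0$, then for small $z>0$

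$$\psi_i(z)=b_i(w)|\theta(w)|^{r_i}\bigl(1-z^N/\theta(w)\bigr)^{r_i},$$

and the right-hand side is holomorphic for $|z|^N<|\theta(w)|$. In both cases the extensions are definable in $(w,\operatorname{Re}z,\operatorname{Im}z)$, and $(\psi_1(0),\dots,\psi_l(0))\in K$.

By compactness there are $\varepsilon,H>0$, common to all pieces, such that $U$ extends holomorphically, with modulus at most $H$, to the polydisc of radius $\varepsilon$ about any point of $K$. Consider the numbers $\rho\in(0,1)$ such that $\rho^N<\beta(w)$, $\rho^N<|\theta(w)|$ if $\theta(w)\ne0$, and

$$H|\psi_0(z)|\le1/\rho,\qquad |\psi_i(z)-\psi_i(0)|<\varepsilon\quad(i\ge1)\qquad\text{for }|z|\le\rho .$$

They form a nonempty interval with left endpoint $0$. Its midpoint is a definable function of $w$ with the required property. □

For an integer $p\ge2$ and $\sigma>0$, define nodes and weights by

$$z_j=\sigma\sin^2\vartheta_j,\qquad \lambda_j=\frac{(-1)^{j-1}}{p}\cot\vartheta_j,\qquad \vartheta_j=\frac{(2j-1)\pi}{4p},\qquad j=1,\dots,p. \tag{5}$$

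This is Richardson extrapolation at Chebyshev nodes. Its good conditioning is known (see e.g. [20]). Extrapolation of analytic functions from perturbed samples is studied in [9].

**Lemma 4** *We have $\sigma(2j-1)^2/(4p^2)\le z_j\le\sigma$ and $|\lambda_j|\le2/(2j-1)$. If $\phi$ is holomorphic near the disc $|z|\le4\sigma$ and $|\phi|\le H$ on it, then*

$$\Bigl|\sum_{j=1}^p\lambda_j\phi(z_j)-\phi(0)\Bigr|\le2H\,2^{-p}.$$

*Proof* The first bounds follow from $\sin\vartheta\ge2\vartheta/\pi$ and $\cot\vartheta\le1/\vartheta$ on $(0,\pi/2)$. The numbers $u_j=1-2z_j/\sigma=\cos2\vartheta_j$ are the zeros of the Chebyshev polynomial $T_p$. At $u=1$, the corresponding Lagrange basis polynomials take the values $1/((1-u_j)T_p'(u_j))=\lambda_j$. So the formula is exact for polynomials of degree less than $p$.

By Cauchy's estimates, $\phi$ differs on $[0,\sigma]$ from its Taylor polynomial of degree $p-1$ by at most $\frac43H4^{-p}$. The claim follows because $\sum_j|\lambda_j|\le2p\le2^p$. □

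Unless stated otherwise, we work in the following model.

- (i) The error level is $\delta=2^{-p}$, and the algorithm is given the integer $p\ge2$.
- (ii) An evaluation at a chosen point returns the function value with an error of norm at most $\delta$. The errors are otherwise arbitrary and may differ between calls. We call such perturbations *admissible*.
- (iii) Arithmetic operations, comparisons, sines and cosines of real numbers are exact. The *cost* is the total number of evaluations and operations.

## 3 Accuracy of the extrapolation method

It is convenient to solve a more general problem. Let $f,g:Q\to R$ be continuous and subanalytic, and suppose that an evaluation returns both values with errors at most $\delta$. The problem is

$$\text{minimize } g \text{ over the set of global minimizers of } f \text{ on } Q. \tag{6}$$

After an affine change of variables we may take $Q=[\frac13,\frac23]^n$.

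A *scheme* on $[0,1]^d$ is a sequence of procedures $P_\ell$ and positive integers $c_\ell$, $\ell=1,2,\dots$, given by a rule that does not involve $f$ or $g$. We call $\ell$ the level. The procedure $P_\ell$ receives $p$, an integer $R\ge p$ and a point $w$. It may evaluate $f$ and $g$, and it returns a number $P_\ell(w,R)$ at cost at most $R^{c_\ell}$, whatever answers it receives. For $w$ outside the cube it returns $0$.

For given $f$ and $g$, a scheme *computes* a definable function $h$ on $(0,1)^d$ if there are a thin set $B$ and a level $\ell_0$ such that

$$|P_\ell(w,R)-h(w)|\le R^{c_\ell}\delta \tag{7}$$

for all $\ell\ge\ell_0$, all $R\ge p\ge2$, all $w\in E(B,R)$ and all admissible perturbations.

A scheme on $[0,1]^{d+1}$ computes $h(w,t)$ *near $t=0$* if the same estimate holds at the points $(w,t)$ with

$$w\in E(B,R),\qquad 1/R\le t\le\beta(w). \tag{8}$$

Here $B\subset[0,1]^d$ is thin, and $\beta$ is a definable function on its complement with values in $(0,1)$.

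*Remark*

- (i) The objects $B$, $\beta$ and $\ell_0$ depend on $f$ and $g$. The procedures do not know them.
- (ii) Since $R\ge p\ge2$, powers of $p$ and constants depending only on $\ell$ and $n$ can be absorbed into a power of $R$. In each construction below, this gives the new exponents explicitly in terms of $\ell$, $n$ and the old exponents.

We first show that limits can be computed.

**Lemma 5** *Let $h$ be bounded and definable on $(0,1)^d\times(0,1)$. From a scheme that computes $h$, or computes it near $t=0$, one obtains a scheme that computes $h(w,0+)=\lim_{t\downarrow0}h(w,t)$.*

*Proof* The limit exists by (D2). Suppose first that the scheme computes $h$ with a thin set $B_1\subset[0,1]^{d+1}$. By (D3) there is a thin $B\subset[0,1]^d$ outside which the fibres of $B_1$ are finite and

$$\beta(w)=\tfrac12\min\{t>0:(w,t)\in B_1\}$$

is continuous. The sets (8) are compact and disjoint from $B_1$. By Lemma 1 they are contained in $E(B_1,R^M)$ for some $M$. Calling $P_\ell$ with $R^\ell$ in place of $R$ therefore computes $h$ near $t=0$.

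Now let $(P_\ell,c_\ell)$ compute $h$ near $t=0$, with data $B,\beta,\ell_0$. Take $N$ and $\rho$ from Lemma 3, and enlarge $B$ so that $\beta$ and $\rho$ are continuous outside it. By Lemma 1 there is $M$ such that $\min\{\beta,\rho\}\ge R^{-M}$ on $E(B,R)$.

The new procedure uses (5) with $\sigma=R^{-\ell}$. It puts $t_j=z_j^{\ell!}$ and $S=R^{(\ell+4)\ell!}$, and returns

$$\sum_{j=1}^p\lambda_jP_\ell\bigl((w,t_j),S\bigr).$$

Its cost is bounded by a power of $R$.

Let $\ell\ge\max\{\ell_0,N,M+2\}$ and $w\in E(B,R)$. Since $4p^2\le R^4$, we have $1/S\le t_j\le\sigma\le\beta(w)$. Each call therefore returns $h(w,t_j)$ with error at most $S^{c_\ell}\delta$.

Moreover, $N$ divides $\ell!$ and $4\sigma\le\rho(w)<1$. Hence $z\mapsto h(w,z^{\ell!})$ extends holomorphically to a neighborhood of $|z|\le4\sigma$. It is bounded on that disc by $R^\ell$, and its value at $0$ is $h(w,0+)$. By Lemma 4 the total error is at most $(2pS^{c_\ell}+2R^\ell)\delta$. □

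For $\tau=(\tau_0,\dots,\tau_n)\in R^{n+1}$ define the concave function

$$v(\tau)=\min_{x\in Q}\Bigl[f(x)+\tau_0g(x)+\sum_{i=1}^n\tau_ix_i\Bigr]. \tag{9}$$

The next lemma is the central step.

**Lemma 6** *There is a scheme that computes $v$ on $(0,1)^{n+1}$, for all continuous subanalytic $f$ and $g$.*

*Proof* Let $\Pi$ be the projection onto $Q$. For $\tau\in[0,1]^{n+1}$ and $x\in[0,1]^n$ put

$$\Phi(\tau,x)=f(\Pi x)+\tau_0g(\Pi x)+\|x-\Pi x\|_1+\sum_{i=1}^n\tau_ix_i .$$

Let $\Phi_k(\tau,x_1,\dots,x_k)$ be the minimum of $\Phi$ over $x_{k+1},\dots,x_n\in[0,1]$. These functions are continuous and definable. There are $L,\alpha>0$ such that

$$|\Phi(\tau,x)-\Phi(\tau,x')|\le L\|x-x'\|_\infty^\alpha, \tag{10}$$

and each $\Phi_k$ inherits this bound.

If $0<\tau_i<1$ and $x_i\notin[\frac13,\frac23]$, projecting $x_i$ onto that interval strictly decreases $\Phi$. Hence $\Phi_0=v$ on $(0,1)^{n+1}$. One evaluation gives $\Phi_n=\Phi$ with error at most $2\delta$. It therefore suffices to pass from $\Phi_k$ to $\Phi_{k-1}$.

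Let $(P_\ell,c_\ell)$ compute $h=\Phi_k$ with the thin set $B$. Write $w=(\tau,x_1,\dots,x_{k-1})$ and $y=x_k$.

*Step 1: the chord.* The function $\Phi_{k-1}(w)=\min_yh(w,y)$ is concave in $\tau_k$, and every minimizer $y$ is a supergradient with respect to $\tau_k$. With the other coordinates of $w$ fixed, the minimizer is therefore unique for all but countably many $\tau_k$.

By (D1)–(D3), there is a thin set $B'$ outside which the following hold:

- $h(w,\cdot)$ has a unique minimizer $\xi=\xi(w)\in[\frac13,\frac23]$;
- for some $\beta=\beta(w)\in(0,\frac14]$, the function $h(w,\cdot)$ is strictly decreasing on $[\xi-\beta,\xi]$ and strictly increasing on $[\xi,\xi+\beta]$, and $B_w\cap[\xi-\beta,\xi+\beta]\subset\{\xi\}$;
- $\xi$ and $\beta$ are definable and continuous.

For $\beta$ one may take half the supremum of the suitable radii, and then enlarge $B'$ to obtain continuity.

Let $w\notin B'$ and $0<t\le\beta(w)$. The function

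$$D(y)=h(w,y+t)-h(w,y)$$

is strictly increasing on $[\xi-t,\xi]$, negative at the left end and positive at the right end. Let $\zeta(w,t)$ be its zero. It is definable. It is also continuous, because $h$ and $\xi$ are continuous and the zero is unique.

Put $u(w,t)=h(w,\zeta(w,t))$, and put $u(w,t)=\Phi_{k-1}(w)$ for all other $(w,t)$. Then $u$ is bounded and definable, and $u(w,0+)=\Phi_{k-1}(w)$. For $y\in[\xi-t,\xi]$, monotonicity places $u(w,t)$ between $h(w,y)$ and $h(w,y+t)$. Thus

$$|h(w,y)-u(w,t)|\le|D(y)|\qquad\text{for }y\in[\xi-t,\xi]. \tag{11}$$

By Lemma 5, it remains to compute $u$ near $t=0$.

*Step 2: polynomial bounds.* Three applications of Lemma 1 give $M$ such that, for all $R\ge2$ and $w\in E(B',R)$,

$$\min\{\xi-\zeta,\ \zeta+t-\xi\}\ge R^{-M}\qquad\text{if }1/R\le t\le\beta, \tag{12}$$

$$h(w,y)-h(w,\xi)\ge R^{-M}\qquad\text{if }y\in[0,1],\ |y-\xi|\ge1/R, \tag{13}$$

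$$\operatorname{dist}((w,y),B)\ge R^{-M}\qquad\text{if }1/R\le|y-\xi|\le\beta. \tag{14}$$

In each case the conditions describe an increasing definable family of compact sets, on which the left-hand side is continuous and positive.

*Step 3: the procedure.* Given $(w,t)$ and $R$, put $S=R^{\ell+2}$. If $\delta>S^{-\ell}$, return $0$. Otherwise proceed as follows.

1. Evaluate $\Phi$ with $w$ fixed and $(x_k,\dots,x_n)$ running over the uniform grid of mesh $S^{-\ell^2}$. Let $\hat\xi$ be the coordinate $x_k$ of a grid point with the smallest perturbed value.
2. Put $y^-=\hat\xi-t+2/S$ and $y^+=\hat\xi-2/S$.
3. Repeat $\ell p$ times: at $y=(y^-+y^+)/2$, compute $P_\ell((w,y+t),S^\ell)-P_\ell((w,y),S^\ell)$. If the result is nonpositive, replace $y^-$ by $y$. Otherwise replace $y^+$ by $y$.
4. Return $P_\ell((w,y^-),S^\ell)$.

The cost is bounded by a power of $R$.

*Step 4: the error.* Let $w\in E(B',R)$ and $1/R\le t\le\beta(w)$. Below, "large $\ell$" refers to a threshold independent of $p,R,w,t$ and the perturbations.

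If $\delta>S^{-\ell}$, then for large $\ell$ the error is at most $\max|\Phi|\le\ell\le\ell S^\ell\delta$. So assume $\delta\le S^{-\ell}$. By (10), for large $\ell$,

$$h(w,\hat\xi)-h(w,\xi)\le LS^{-\alpha\ell^2}+4\delta<S^{-M}.$$

Inequality (13), with $S$ in place of $R$, gives $|\hat\xi-\xi|<1/S$. The initial interval $[y^-,y^+]$ is therefore contained in $[\xi-t+1/S,\ \xi-1/S]$. It contains $\zeta$ by (12), because $3/S\le R^{-M}$ for $\ell\ge M$.

By (14), for every $y$ in this interval both $(w,y)$ and $(w,y+t)$ belong to $E(B,S^\ell)$. Thus, for large $\ell$, every call of $P_\ell$ has error at most $e=S^{\ell c_\ell}\delta$.

The inequalities $D(y^-)\le2e$ and $D(y^+)\ge-2e$ hold initially and are preserved by each bisection. At the end, (10) gives

$$D(y^+)-D(y^-)\le2L\,2^{-\alpha\ell p}\le\delta$$

for large $\ell$. Hence $|D(y^-)|\le2e+\delta$. By (11), the output differs from $u(w,t)$ by at most $3e+\delta$. □

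A minimizer can now be recovered from the derivatives of $v$.

**Lemma 7** *There are algorithms $A_\ell$ and integers $c_1\le c_2\le\dots$, given by a rule independent of $f$ and $g$, such that $A_\ell$ always returns a point of $Q$ at cost at most $p^{c_\ell}$. For all continuous subanalytic $f,g$ there are a solution $x^*$ of (6) and a level $\ell_0$ with the following property. For all $\ell\ge\ell_0$, all $p\ge2$ and all admissible perturbations, the output of $A_\ell$ is within*

$$\varepsilon_\ell(p)=p^{c_\ell}2^{-p}$$

*of $x^*$.*

*Proof* Let $X(\tau)$ be the lexicographically smallest minimizer in (9). This is a definable function. Let $B$ be the thin set obtained for $v$ in Lemma 6.

For $1\le i\le n$, let $e_i$ be the unit vector corresponding to $\tau_i$. The quotient

$$h_i(\tau,t)=\frac{v(\tau+te_i)-v(\tau)}{t}$$

is definable and takes values in $[\frac13,\frac23]$. If $\tau\in E(B,R)$ and $1/R\le t\le\frac12\operatorname{dist}(\tau,B)$, then both $\tau$ and $\tau+te_i$ lie in $E(B,2R)$. Division by $t$ multiplies the error by at most $R$. So two calls of the scheme for $v$ compute $h_i$ near $t=0$, and Lemma 5 gives a scheme for $h_i(\tau,0+)$.

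The concave function $v$ is differentiable almost everywhere, and $h_i(\tau,0+)=X_i(\tau)$ at every point of differentiability. The set where this equality fails is definable and has measure zero, so it lies in a thin set. Hence the same scheme computes $X_i$.

Applying Lemma 5 another $n+1$ times gives schemes, with $d=0$, for the coordinates of

$$x^*=\lim_{\tau_0\downarrow0}\ \lim_{\tau_1\downarrow0}\cdots\lim_{\tau_n\downarrow0}X(\tau).$$

Let $A_\ell$ run these schemes with $R=p$ and project the result onto $Q$. The bounds on cost and error follow from the definition of a scheme and (7), after the exponents are increased.

It remains to check that $x^*$ solves (6). By continuity, the point $X(\tau_0)$ obtained after the $n$ inner limits minimizes $f+\tau_0g$ on $Q$. Hence $x^*$ minimizes $f$. If $x$ is any minimizer of $f$, then

$$\tau_0\bigl(g(X(\tau_0))-g(x)\bigr)\le f(x)-f(X(\tau_0))\le0 .$$

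Dividing by $\tau_0$ and letting $\tau_0\downarrow0$ gives $g(x^*)\le g(x)$. □

The level $\ell_0$ is unknown, and a small residual does not show that a level is high enough. We choose the level by comparing different levels with one another, in the spirit of Lepskii's method [17]. The comparisons are made at lower precision, which keeps the cost polynomial in $p$.

**Theorem 8** *For every box $Q$ there is a deterministic algorithm with the following property. For all continuous subanalytic $f,g:Q\to R$ there are a solution $x^*$ of (6) and a constant $C$ such that, for all $p\ge2$ and all admissible perturbations, the algorithm has cost at most $p^C$ and its output satisfies $\|\hat x-x^*\|\le p^C2^{-p}$.*

*Proof* A *record* consists of a level $\ell$, a precision $q\ge2$ and a list of $q^{c_\ell}$ pairs of rational numbers. Run $A_\ell$ with precision $q$, using these pairs as the successive answers to its evaluations. This determines the evaluation points and the output of the record, without reference to $f$ and $g$.

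A record is *genuine* if every answer used differs from the true value at its evaluation point by less than $2^{-q}$. A *conflict against $\ell$* is a pair of records, with parameters $(\ell,q)$ and $(\ell',q')$, such that $\ell'\ge\ell$ and the outputs are more than $\varepsilon_\ell(q)+\varepsilon_{\ell'}(q')$ apart.

Fix an enumeration of all pairs of records. For $p=2$ the algorithm returns any point of $Q$. For $p\ge3$ it works in two stages.

1. It goes through the enumeration until cost $p$ is used up. For each record it evaluates $f$ and $g$ at the evaluation points of that record. It *certifies* the record if every answer used differs from the perturbed value by less than $2^{-q}-2^{-p}$. It discards a level if it finds a conflict against that level in which both records are certified.
2. It takes the smallest level $\ell$ not discarded and runs $A_\ell$ with precision $q=p-1$. Each perturbed value is first rounded to a rational number, with error at most $2^{-p-1}$.

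Certified records are genuine. The run in stage 2 is also that of a genuine record, because $2^{-p}+2^{-p-1}<2^{-q}$. Conversely, each fixed pair of genuine records is reached and certified in stage 1 for all sufficiently large $p$, whatever the perturbations.

Take $x^*$ and $\ell_0$ from Lemma 7. Call a level $\ell$ *sound* if every genuine record with parameters $(\ell,q)$, for any $q$, has its output within $\varepsilon_\ell(q)$ of $x^*$. All levels $\ell\ge\ell_0$ are sound. Hence $\ell_0$ is never discarded, and stage 2 uses a level $\ell\le\ell_0$. Since $f$ and $g$ are bounded, each rounding takes $O(p)$ operations by doubling and bisection. The cost is therefore bounded by a power of $p$.

Suppose that $\ell<\ell_0$ is not sound. Then some genuine record with parameters $(\ell,q)$ has error greater than $\varepsilon_\ell(q)$. Genuine records with parameters $(\ell_0,q')$ exist for every $q'$, and their errors are at most $\varepsilon_{\ell_0}(q')$, which tends to $0$. For large $q'$ the two records form a conflict against $\ell$. So $\ell$ is discarded for all sufficiently large $p$.

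There are finitely many levels below $\ell_0$. For all large $p$, stage 2 therefore uses a sound level, and the error is at most $\varepsilon_{\ell_0}(p-1)\le2p^{c_{\ell_0}}2^{-p}$. The output always lies in $Q$, so the remaining values of $p$ are covered by increasing $C$. The same applies to the constant introduced by the change of variables. □

Our main result on equations follows.

**Theorem 9** *For every box $Q\subset R^n$ and every $m$ there is a deterministic algorithm with the following property. Let $F:Q\to R^m$ be continuous and subanalytic, and let (1) have a solution. Then there are a solution $x^*$ and a constant $C$ such that, for all $p\ge2$ and all perturbations satisfying (3) with $\delta=2^{-p}$, the algorithm has cost at most $p^C$ and*

$$\|\hat x-x^*\|\le p^C\delta .$$

*Proof* Apply Theorem 8 with $f=\max_i|F_i|$ and $g=0$. A perturbed value of $F$ gives $f$ with error at most $\delta$, and the minimizers of $f$ are the solutions of (1). □

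*Remark* With $g(x)=\|x-a\|^2$, the point $x^*$ is a solution nearest to a prescribed point $a$.

## 4 Lower bounds for the attainable accuracy

Consider scalar equations $F=\phi^\mu$ on $[-1,1]$, where $\mu\ge2$ is an integer and

$$\tfrac12\le\phi'\le\tfrac32\ \text{ on }[-1,1],\qquad \phi(x^*)=0\ \text{ for some }x^*\in(-\tfrac12,\tfrac12). \tag{15}$$

The only zero of $F$ is $x^*$, and $|F(x)|$ is comparable to $|x-x^*|^\mu$. For a deterministic algorithm, let $e_p(F)$ be the supremum of $|\hat x-x^*|$ over all admissible perturbations. The algorithm may know $\mu$, and its cost is not restricted.

**Theorem 10** *Let $\mu\ge2$ be an integer, and let $\delta=2^{-p}$.*

*(i) There is $c=c(\mu)>0$ such that, for every deterministic algorithm, some real analytic $\phi$ satisfying (15) has*

$$e_p(\phi^\mu)>c\,p^{\mu-1}\delta\qquad\text{for infinitely many }p.$$

*If the algorithm can also evaluate $F'$ with errors at most $\delta$, the same holds with $p^{\mu-2}$ in place of $p^{\mu-1}$.*

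*(ii) Let $\kappa\ge1$ be an integer, and let $0<\gamma_p=o(\delta^{\kappa/(\kappa+\mu-1)})$. For every deterministic algorithm using function values, some $\phi\in C^\kappa[-1,1]$ satisfying (15) has $e_p(\phi^\mu)>\gamma_p$ for infinitely many $p$.*

*Proof* In case (i), put $\gamma_p=cp^{\mu-1}\delta$. Let $Y$ be the Banach space of bounded holomorphic functions on the strip $|\operatorname{Im}z|<1$ that are real on the real axis, with the supremum norm. In case (ii), let $Y=C^\kappa[-1,1]$ with the norm $\max_{j\le\kappa}\sup|u^{(j)}|$. Put

$$\mathcal X=\{\mathrm{id}+u:\ u\in Y,\ \|u\|_Y<\tfrac12\}.$$

This is a Baire space. Its elements satisfy (15); in case (i) this follows from Cauchy's estimate.

Fix $\phi\in\mathcal X$ with zero $x^*$, and define

$$u_p(z)=4\gamma_p\,\psi\bigl(\omega(z-x^*)\bigr),\qquad \psi(y)=\Bigl(\frac{\sin y}{y}\Bigr)^\mu,$$

where $\omega=p/(2\mu)$ in case (i) and $\omega=\delta^{-1/(\kappa+\mu-1)}$ in case (ii).

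In case (i), the inequality $|\sin y/y|\le e^{|\operatorname{Im}y|}$ gives $\|u_p\|_Y\le4\gamma_pe^{p/2}$, which tends to $0$ because $e^{1/2}<2$. In case (ii), $\|u_p\|_Y=O(\gamma_p\omega^\kappa)\to0$. In both cases $\gamma_p\omega\to0$.

Let $x\in[-1,1]$ and $y=\omega(x-x^*)$, and let $C_\mu$ denote constants depending only on $\mu$. For large $p$,

$$|\psi(y)|+|\psi'(y)|\le C_\mu(1+|y|)^{-\mu},\qquad |\phi(x)|+|u_p(x)|\le2(1+|y|)/\omega .$$

The difference $\Delta=(\phi+u_p)^\mu-\phi^\mu$ satisfies $|\Delta|\le\mu|u_p|(|\phi|+|u_p|)^{\mu-1}$ and

$$\Delta'=\mu\bigl[(\phi+u_p)^{\mu-1}-\phi^{\mu-1}\bigr]\phi'+\mu(\phi+u_p)^{\mu-1}u_p' .$$

Therefore

$$|\Delta|\le C_\mu\gamma_p\omega^{1-\mu},\qquad |\Delta'|\le C_\mu\gamma_p\omega^{2-\mu}. \tag{16}$$

It follows that $|\Delta|\le\delta/2$ for large $p$, provided in case (i) that $c$ is small enough.

Suppose that the assertion is false. Then $\mathcal X$ is the union of the sets

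$$\mathcal X_q=\{\phi\in\mathcal X:\ e_p(\phi^\mu)\le\gamma_p\text{ for all }p\ge q\}.$$

By Baire's theorem, some $\mathcal X_q$ is dense in a nonempty open set $\mathcal U\subset\mathcal X$. Take $\phi\in\mathcal X_q\cap\mathcal U$. Take $p\ge q$ so large that $\phi+u_p\in\mathcal U$ and $|\Delta|\le\delta/2$. Since $u_p(x^*)=4\gamma_p$, an element $\phi_1\in\mathcal X_q$ close enough to $\phi+u_p$ satisfies

$$|\phi_1^\mu-\phi^\mu|\le\delta\ \text{ on }[-1,1],\qquad |\phi_1(x^*)|>3\gamma_p .$$

By (15), the zeros of $\phi$ and $\phi_1$ are more than $2\gamma_p$ apart. But the exact values of $\phi^\mu$ are admissible data for both equations. On these data the output must be within $\gamma_p$ of both zeros, which is impossible.

If derivatives are available in case (i), take $\gamma_p=cp^{\mu-2}\delta$. For small $c$, both quantities in (16) are at most $\delta/2$. Convergence in $Y$ implies convergence in $C^1[-1,1]$, so the same argument applies. □

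*Remark*

- (i) By part (i), the exponent in Theorem 9 cannot be bounded over all analytic scalar equations, even if a constant factor depending on $F$ is allowed. Part (ii) with $\kappa=1$ shows that the barrier $\delta^{1/\mu}$ is real for continuously differentiable equations.
- (ii) For an analytic scalar equation, the exponent $\mu-1$ is attained by numerical differentiation, given some prior information. Suppose that we know $\mu$, a compact interval $J\subset(-1,1)$ about $x^*$ on which $F^{(\mu)}\ne0$, and a degree $d=O(p)$ for which some polynomial is within $\delta$ of $F$ in $C^\mu[-1,1]$. Choose a polynomial $P$ of degree at most $d$ that fits the data to within $2\delta$ on a grid of mesh $d^{-2}$. The inequalities of Markov and Bernstein give $P^{(\mu-1)}-F^{(\mu-1)}=O(p^{\mu-1}\delta)$ on $J$. Since $x^*$ is a simple zero of $F^{(\mu-1)}$, for large $p$ the polynomial $P^{(\mu-1)}$ has a zero in $J$, and every such zero has error $O(p^{\mu-1}\delta)$.

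## 5 Another approach based on the perturbed inexact generalized Newton method

The algorithm of Section 3 uses grid searches and nested extrapolations. For monotone equations one extrapolation is enough, and its data can be produced by the iteration (2).

**Assumption A** The function $F:R^n\to R^n$ is subanalytic, is Lipschitz continuous with constant $L$, has a zero, and satisfies $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.

Fix $a\in R^n$ and put $F_t(x)=F(x)+t(x-a)$ for $0<t<1$. This function has a unique zero $x(t)$. The curve $x(t)$ is bounded and converges, as $t\downarrow0$, to the solution $x^*$ of (1) nearest to $a$ [2, Chapter 23]. Extrapolation of such regularized solutions goes back at least to Groetsch and King [13] in the linear case.

We apply (2) to $F_t$:

$$(V_k+tI+\tilde V_k)s^{(k)}=-F_t(x^{(k)})+\tilde F(x^{(k)})+\tilde r_k,\qquad V_k\in\partial_BF(x^{(k)}). \tag{17}$$

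The perturbations are required to satisfy

$$\|\tilde V_k\|\le\frac t8,\qquad \|\tilde F(x^{(k)})\|\le\delta,\qquad \|\tilde r_k\|\le\frac{t}{8(L+1)}\|F_t(x^{(k)})\|+\delta . \tag{18}$$

**Theorem 11** *Under Assumption A there are positive integers $N,M$ and a number $\sigma_0\in(0,1)$ such that the following holds for each fixed $\sigma\in(0,\sigma_0]$ and all sufficiently large $p$. Let $t_j=z_j^N$, with $z_j$ from (5). For each $j$, start the method (17), (18) with $t=t_j$ within distance $t_j^M$ of $x(t_j)$. Then all steps are well defined, and the points $y_j$ obtained after $p$ steps satisfy*

$$\Bigl\|\sum_{j=1}^p\lambda_jy_j-x^*\Bigr\|\le C\,p^{2N}\delta ,$$

*where $C$ does not depend on $p$ or on the perturbations. Each starting point can be computed from $a$ with $O(p^{4N}\log p)$ perturbed evaluations of $F$.*

*Proof* The curve $x(t)$ is bounded and definable. By Lemma 3 with $d=0$, there is $N$ such that $x(z^N)$ extends holomorphically to a neighborhood of $0$. Choose $\sigma_0$ so that this neighborhood contains the disc $|z|\le4\sigma_0$.

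Locally Lipschitz subanalytic functions are semismooth [4]. So for each $t$ the inequality

$$\|F(x)-F(x(t))-V(x-x(t))\|\le\tfrac t8\|x-x(t)\|\qquad\text{for all }V\in\partial_BF(x) \tag{19}$$

holds on some ball about $x(t)$. The supremum of the radii at most $1$ of such balls is a positive definable function of $t$. By (D2) it exceeds $t^M$ for some $M$ and all small $t$. Decrease $\sigma_0$ so that this holds for $t\le\sigma_0^N$.

Fix $t=t_j$. Since $t\ge(\sigma/(4p^2))^N$, we have $4\delta/t\le t^M$ for all $j$ once $p$ is large. Monotonicity gives $\langle V_ku,u\rangle\ge0$ for all $u$. Hence the matrix in (17) is nonsingular, and its inverse has norm at most $8/(7t)$.

The error $e_k=x^{(k)}-x(t)$ satisfies

$$(V_k+tI+\tilde V_k)e_{k+1}=\bigl[V_ke_k-F(x^{(k)})+F(x(t))\bigr]+\tilde V_ke_k+\tilde F(x^{(k)})+\tilde r_k .$$

Suppose that $\|e_k\|\le t^M$. Using (18), (19) and $\|F_t(x^{(k)})\|\le(L+1)\|e_k\|$, we obtain

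$$\|e_{k+1}\|\le\tfrac37\|e_k\|+\frac{16\delta}{7t}\le t^M .$$

By induction, $\|e_p\|\le2^{-p}+4\delta/t\le5\delta/t$. Lemma 4, applied to each coordinate, now gives

$$\Bigl\|\sum_j\lambda_jy_j-x^*\Bigr\|\le O(\delta)+5\delta\sum_j\frac{|\lambda_j|}{t_j}\le O(\delta)+10\,\delta\Bigl(\frac{4p^2}{\sigma}\Bigr)^N\sum_{j\ge1}(2j-1)^{-2N-1}.$$

This proves the error bound.

To find a starting point, begin at $a$ and iterate $x\mapsto x-t(L+1)^{-2}F_t(x)$ with perturbed values. The function $F_t$ is strongly monotone with modulus $t$ and Lipschitz continuous with constant $L+1$. The exact map is therefore a contraction with factor at most $1-t^2/(2(L+1)^2)$. The accumulated effect of the perturbations is at most $2\delta/t\le t^M/2$. So $O(t^{-2}\log(1/t))=O(p^{4N}\log p)$ steps suffice. □

*Remark*

- (i) No BD-regularity of $F$ is used. All $t_j$ are at least a constant times $p^{-2N}$. By (18), the iteration matrices and the linear solves therefore need only $O(\log p)$ correct digits. Full precision is needed for the function values.
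- (ii) Unlike the algorithm of Theorem 9, this method must be given suitable problem-dependent parameters.

## 6 Applications in optimization and stochastic approximation

Consider the constrained problem

$$\min_{x\in Q}\ g(x)\qquad\text{subject to}\qquad g_i(x)\le0,\quad i=1,\dots,m. \tag{20}$$

Without a constraint qualification, errors in the $g_i$ can move the solutions by much more than $\delta$, or make the problem infeasible.

**Corollary 12** *There is a deterministic algorithm with the following property. Let $g,g_1,\dots,g_m$ be continuous and subanalytic on $Q$, and let (20) be feasible. Then there are a global solution $x^*$ and a constant $C$ such that, from values of these functions with errors at most $2^{-p}$, the algorithm finds a point within $p^C2^{-p}$ of $x^*$ at cost at most $p^C$.*

*Proof* Apply Theorem 8 with $f=\max\{0,g_1,\dots,g_m\}$. The minimizers of $f$ are the feasible points. □

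For example, let $g_1(x)=-\lambda_{\min}(A_0+\sum_ix_iA_i)$ with symmetric matrices $A_i$. Errors of size $\delta$ in these matrices change $g_1$ by $O(\delta)$ on $Q$. So Corollary 12 covers every feasible semidefinite program with box constraints, without strict feasibility or strict complementarity.

Because the number of evaluations is only a power of $p$, random errors can be averaged out at little extra cost.

**Corollary 13** *Suppose that each evaluation returns $F(x)$ plus an independent standard Gaussian vector. There is an algorithm that, given $T$, uses at most $T$ evaluations and has the following property. For every $F$ as in Theorem 9 there are a solution $x^*$ and a constant $C'$ such that, for all sufficiently large $T$,*

$$\|\hat x-x^*\|\le T^{-1/2}(\log T)^{C'}$$

*with probability at least $1-1/T$.*

*Proof* Run the algorithm of Theorem 9 for $p=2,3,\dots$. Replace each evaluation by the mean of

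$$b_p=\lceil2m\,4^p\ln(2mT^2)\rceil$$

evaluations at the same point. Stop when the budget is exhausted, and return the output of the last completed run.

Conditionally on the past, a mean has error greater than $2^{-p}$ with probability at most $2m\exp(-b_p4^{-p}/(2m))\le T^{-2}$. At most $T$ means are formed. So with probability at least $1-1/T$ all of them are admissible.

On this event, the runs up to precision $p$ use at most $p^{C+1}b_p$ evaluations. For large $T$ at least one run is completed, and the last completed precision satisfies $4^p\le T<(p+1)^{C+1}b_{p+1}$. Hence $p=O(\log T)$ and $2^{-p}=O(T^{-1/2}(\log T)^{C/2+1})$. The claim follows from (4). □

For comparison, suppose that only the growth condition $|F(x)|\ge c|x-x^*|^\mu$ is known at a sign change of a scalar function. The minimax rate is then $T^{-1/(2\mu)}$; see Castro and Nowak [5] for the model with binary responses. Corollary 13 gives almost the rate of a regular root for each fixed subanalytic equation.

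## 7 Conclusions

For a fixed solvable equation given by a continuous subanalytic function on a box, a singular solution need not cost a fixed fraction of the available digits. From function values with $p$ correct digits, one algorithm recovers $p-O(\log p)$ digits of a solution at a cost polynomial in $p$. A loss of order $\log p$ is unavoidable already for analytic scalar equations, and the conclusion fails under finite smoothness alone. For monotone Lipschitz subanalytic equations, the perturbed inexact generalized Newton method followed by one extrapolation reaches an accuracy of the same form.

The results are asymptotic. The exponent produced in Section 3 is very large, and we do not propose that algorithm for practical use. The method of Section 5 is much simpler, but we have not tested it numerically. Two questions remain open: what the best exponent is for a given system, and whether the whole solution set can be recovered with the same accuracy in the Hausdorff distance.
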